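\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fb}{\bar F}
\newcommand{\Hb}{\bar H}
\newcommand{\Ct}{\widetilde C}
\newcommand{\LA}{\widetilde\lambda_n}
\newcommand{\LC}{L(\mathbf C)}
\newcommand{\ve}{\varepsilon}
\newcommand{\prooftheo}[1]{\medskip\noindent\textsc{Proof of Theorem} \ref{#1}. }
\newcommand{\prooflem}[1]{\noindent\textsc{Proof of Lemma} \ref{#1}. }
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
\textbf{A SHORT PROOF OF THE TAIL ASYMPTOTICS\\ OF RANDOMLY WEIGHTED LARGE RISKS}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{quote}
\noindent\textbf{Abstract.}
Asimit, Hashorva and Kortschak showed that a randomly weighted sum of order statistics has
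asymptotically the same tail as its leading term. They assume that the risks have comparable
tails, of regularly varying or Gumbel type, that joint exceedances of the weighted risks are
negligible, and that the leading weight is independent of the maximum and obeys a moment or
endpoint condition. We derive their three theorems from one elementary inequality and two short
lemmas on products, all proved in full. No vague convergence and no exact asymptotic formula for
scaled Gumbel risks are needed. The main new step is to move the leading weight halfway to its upper
endpoint, which handles both of their Gumbel models under a single weaker doubling condition. Their
explicit asymptotic formulas rely on two hypotheses that the original statements leave tacit; we
state these and show by examples that they cannot be omitted.

\smallskip
\noindent\textit{Keywords and phrases}: Doubling condition; Max-domain of attraction;
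Order statistics; Random scaling; Risk aggregation.
\end{quote}

\section{Introduction}

Let $X_1,\ldots,X_n$, $n\ge2$, be positive and possibly dependent risks, arranged in decreasing
order as $X_{1,n}\ge\cdots\ge X_{n,n}$. Given real random weights $\mathbf C=(C_1,\ldots,C_n)$
with $C_1>0$ and an integer $1\le k\le n$, we are concerned with the tail of
\[
\LC=\sum_{i=1}^k C_iX_{i,n}.
\]

Such sums describe reinsurance treaties that cover the largest claims (see Ladoucette and Teugels,
2006). For the plain sum of dependent risks, conditions under which a single large risk determines
the tail are found in Asmussen and Rojas-Nandayapa (2008), Mitra and Resnick (2009) and Foss and
Richards (2010). Random weights are the subject of Asimit, Hashorva and Kortschak (2014), cited below
as AHK; all numbering and comments refer to the arXiv version. Under the conditions recalled in
Section~\ref{sec:main}, they prove that $\Pr(\LC>t)\sim\Pr(C_1X_{1,n}>t)$ and evaluate the right-hand
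side. They use two $n$-dimensional vague convergence results, a decomposition of the weights by sign,
and a separate conditional limit argument for weights independent of the risks. In the Gumbel case they
also invoke the tail property of Davis and Resnick (1988) and the exact product asymptotics of
Hashorva \textit{et al.} (2010, Theorem~3.1).

The closest later work that we know of is Hashorva and Li (2014). It treats constant weights,
uniformly on compact sets, and does not require comparable tails. Random weights then follow by
conditioning (their Corollary~3.2), provided that they are bounded, independent of all the risks,
and that the leading one is bounded away from zero. This does not give the theorems of AHK, where
$C_2,\ldots,C_n$ may be unbounded and, in two of the three theorems, may depend on the risks.

Our proof is one-dimensional. If exactly one of $\LC$ and $C_1X_{1,n}$ exceeds $t$, then either
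$C_1X_{1,n}$ is close to $t$ or the remaining terms are large. The hypotheses make the second
possibility negligible, so the work lies in showing that $C_1X_{1,n}$ rarely falls in a short window
around $t$. For regularly varying tails, which include the Fr\'echet max-domain of attraction (MDA),
this follows from Breiman's lemma. For the Gumbel domain $\mathrm{MDA}(\Lambda)$ we obtain it by
comparing $C_1$ with $(1+C_1)/2$, without ever computing the tail of the product. The only facts
quoted in the proofs are the textbook properties of the auxiliary function listed in
\eqref{gumbel} and \eqref{aux}.

Section~\ref{sec:main} states the theorems and compares them with the original statements.
Section~\ref{sec:appl} contains two Log-normal examples, and Section~\ref{sec:proofs} contains the proofs.

\section{Main Results}\label{sec:main}

Limits are taken as $t\to\infty$ unless stated otherwise, and $f\sim g$ means $f/g\to1$. Put
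\[
\Fb(t)=\Pr(X_1>t),\qquad \Ct=\max_{2\le i\le n}|C_i|,\qquad C^*=\max_{1\le i\le n}|C_i|,
\]
and let $C_1'$ be a copy of $C_1$ that is independent of $(X_1,\ldots,X_n)$. We begin with regularly
varying tails: for some $\alpha\ge0$,
\begin{equation}\label{rv}
\Fb(tx)/\Fb(t)\to x^{-\alpha},\qquad x>0.
\end{equation}
In all three theorems the tails are comparable, in the sense that
\begin{equation}\label{lambda}
\Pr(X_i>t)/\Fb(t)\to\lambda_i\in[0,\infty),\qquad 1\le i\le n,
\end{equation}
and we write $\LA=\sum_{i=1}^n\lambda_i\ge1$.

\begin{theorem}\label{T1}
Assume \eqref{rv} with $\alpha\ge0$, and \eqref{lambda}. Let $C_1>0$ be independent of $X_{1,n}$,
with $\E\{C_1^\beta\}<\infty$ for some $\beta>\alpha$. If
\begin{equation}\label{joint}
\Pr(\Ct X_i>t,\ \Ct X_j>t)=o(\Fb(t)),\qquad 1\le i<j\le n,
\end{equation}
then $\Pr(\LC>t)\sim\Pr(C_1X_{1,n}>t)$. If, in addition, there are positive constants
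$\tau,\kappa_{ij},r_{ij}$ such that for all large $t$
\begin{equation}\label{kappa}
\Pr(\Ct X_i>t,\ \Ct X_j>t,\ \Ct>\tau)\ge\kappa_{ij}\Pr(X_i>t/r_{ij},\ X_j>t/r_{ij}),
\quad 1\le i<j\le n,
\end{equation}
then
\begin{equation}\label{res1}
\Pr(\LC>t)\sim\Pr(C_1X_{1,n}>t)\sim\LA\,\E\{C_1^\alpha\}\,\Fb(t).
\end{equation}
The same conclusion holds if \eqref{kappa} is replaced by
\begin{equation}\label{ai}
\Pr(X_i>t,\ X_j>t)=o(\Fb(t)),\qquad 1\le i<j\le n.
\end{equation}
\end{theorem}

\noindent\textbf{Remark 1:} This is Theorem~2.1 of AHK, extended to $\alpha=0$ and with \eqref{kappa}
removed from the first equivalence. AHK print \eqref{kappa} only for $i<j\le k$, but their proof
uses it for all pairs, and the second equivalence in \eqref{res1} can fail otherwise. Indeed, take
$n=2$, $k=1$, $\mathbf C=(1,0)$ and $X_1=X_2$ with a Pareto law. Then \eqref{joint} is trivial and
there are no pairs $i<j\le k$, yet $\Pr(C_1X_{1,n}>t)=\Fb(t)$ while $\LA=2$.

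\medskip
When the weights are independent of the risks, a moment condition takes the place of \eqref{joint}.
The next statement is Theorem~2.2 of AHK. Of their condition (2.6) we need only the existence of
the limits $\lambda_i$ in terms of which it is formulated.

\begin{theorem}\label{T2}
Assume \eqref{rv} with $\alpha\ge0$, \eqref{lambda} and \eqref{ai}. Let $\mathbf C$ be independent of
$(X_1,\ldots,X_n)$, with $C_1>0$, $\E\{C_1^\beta\}<\infty$ and $\E\{\Ct^\gamma\}<\infty$ for some
$\beta,\gamma>\alpha$. Then \eqref{res1} holds, and
\begin{equation}\label{res2}
\Pr(\LC>t)\sim\sum_{i=1}^n\Pr(C_iX_{i,n}>t).
\end{equation}
\end{theorem}

We turn to the Gumbel case. If the distribution of $X_1$ is in $\mathrm{MDA}(\Lambda)$ and has infinite
right endpoint, then it has a positive auxiliary function $a(\cdot)$, for which
\begin{equation}\label{gumbel}
\Fb(t+xa(t))/\Fb(t)\to e^{-x}\quad\text{locally uniformly in }x\in\mathbb R,
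\end{equation}
and
\begin{equation}\label{aux}
a(t)=o(t),\qquad a(t+xa(t))/a(t)\to1\quad\text{locally uniformly in }x\in\mathbb R;
\end{equation}
see Resnick (1987, Section~1.1). Let $C_1$ have upper endpoint $1$, and put $G(u)=\Pr(C_1>1-u)$,
which is positive for $u>0$. AHK consider two models.
\begin{enumerate}
\item[i)] \textbf{Model A}: $\Pr(C_1=1)>0$ and $\Pr(\eta<C_1<1)=0$ for some $\eta\in(0,1)$.
\item[ii)] \textbf{Model B}: for some $\gamma\ge0$ and all $x>0$, $G(xu)/G(u)\to x^\gamma$ as $u\downarrow0$.
\end{enumerate}
In either model $G(2u)/G(u)$ has a finite limit as $u\downarrow0$, and it is at most $1/G(u_0)$ for
$u\ge u_0>0$. Hence both models imply the \textit{doubling condition}: for some $D<\infty$,
\begin{equation}\label{doubling}
\Pr(C_1>1-2u)\le D\,\Pr(C_1>1-u),\qquad u>0.
\end{equation}

\begin{theorem}\label{T3}
Let the distribution of $X_1$ be in $\mathrm{MDA}(\Lambda)$, with infinite right endpoint and
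auxiliary function $a(\cdot)$, and assume \eqref{lambda}. Let $C_1\in(0,1]$ be independent of $X_{1,n}$
and satisfy \eqref{doubling}, as it does in Models A and B. Suppose that
\begin{equation}\label{mr1}
\Pr\big(C^*X_i>t,\ C^*X_j>xa(t)\big)=o\big(\Pr(C_1X_1>t)\big),\qquad i\ne j,\ x>0,
\end{equation}
and that, for some constants $L_{ij}>0$,
\begin{equation}\label{mr2}
\Pr\big(C^*X_i>L_{ij}a(t),\ C^*X_j>L_{ij}a(t)\big)=o\big(\Pr(C_1X_1>t)\big),\qquad i<j.
\end{equation}
Then
\begin{equation}\label{res3}
\Pr(\LC>t)\sim\Pr(C_1X_{1,n}>t)\sim\LA\,\Pr(C_1'X_1>t).
\end{equation}
If $C_1$ is also independent of $X_1$, the last expression equals $\LA\Pr(C_1X_1>t)$.
\end{theorem}

\noindent\textbf{Remark 2:} This is Theorem~2.3 of AHK, with \eqref{doubling} in place of the two
models. Their conclusion is written with $\LA\Pr(C_1X_1>t)$. The independence of $C_1$ and $X_1$ is
not listed in their statement, but it enters their proof through their Lemma~4.1. The second example in
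Section~\ref{sec:appl} shows that this form of the conclusion can fail without it.
Relation \eqref{res3} itself needs no hypothesis beyond those printed in AHK.

\section{Applications}\label{sec:appl}

We first revisit the Log-normal model of AHK, allowing the lower weights to be unbounded. Let
$X_i=\exp(\mu_i+\sigma_iZ_i)$ with $\sigma_i>0$, where $(Z_1,\ldots,Z_n)$ is Gaussian with standard
margins and correlations $\rho_{ij}\in(-1,1)$. Label the risks so that $(\sigma_1,\mu_1)$ is
lexicographically largest. Then \eqref{lambda} holds, $\LA$ is the number of $i$ with
$(\sigma_i,\mu_i)=(\sigma_1,\mu_1)$, and one may take $a(t)=\sigma_1^2t/\log t$ (see Embrechts
\textit{et al.}, 1997). Let $C_1\in(0,1]$ be independent of the risks and satisfy \eqref{doubling}.
The other weights may depend on the risks in any way, as long as $\E\{e^{\theta\Ct}\}<\infty$ for some
$\theta>0$.

Fix $x>0$ and put $b=xa(t)/\log^3t$, so that $\log b\sim\log t$. As in Hashorva and Li (2014,
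Example~4.1), we bound a joint tail by the tail of $Z_i+Z_j$, whose variance is $2(1+\rho_{ij})$.
For $i\ne j$ this gives
\begin{align*}
\Pr\big(C^*X_i>xa(t),\ C^*X_j>xa(t)\big)
&\le\Pr(C^*>\log^3t)+\Pr(X_i>b,\ X_j>b)\\
&\le\exp\Big\{-\frac{(1+o(1))\log^2t}{(1+\rho_{ij})\sigma_1^2}\Big\},
\end{align*}
whereas
\[
\Pr(C_1X_1>t)\ge\Pr(C_1>1/2)\,\Fb(2t)=\exp\Big\{-\frac{(1+o(1))\log^2t}{2\sigma_1^2}\Big\}.
\]
Since $\rho_{ij}<1$ and $t\ge xa(t)$ for large $t$, both \eqref{mr1} and \eqref{mr2} hold. Thus
$\Pr(\LC>t)\sim\LA\Pr(C_1X_1>t)$. In the reinsurance application of AHK, $1-C_1$ is the recovery rate
on the largest claim and has a Beta law. Condition \eqref{doubling} also admits graded rates such as
$\Pr(1-C_1=2^{-m})=2^{-m}$, $m\ge1$, for which $D=2$ and neither Model A nor Model B applies.

Our second example justifies Remark~2. Let $n=2$, let $X_1,X_2$ be independent standard Log-normal
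risks, and set $C_2=0$. Put $C_1=1$ if $X_1>X_2$, and $C_1=1/2$ otherwise. Then Model A holds, and by
symmetry $C_1$ is independent of $X_{1,2}$. Since $\Pr(X_{1,2}>t)\sim2\Fb(t)$ and
\[
\tfrac12\Pr(X_{1,2}>t)\le\Pr(C_1X_1>t)\le\Fb(t),
\]
we have $\Pr(C_1X_1>t)\sim\Fb(t)$. Conditions \eqref{mr1} and \eqref{mr2} follow from
$\Fb(xa(t))^2=o(\Fb(t))$, $x>0$. However,
\[
\Pr(C_1X_{1,2}>t)=\tfrac12\Pr(X_{1,2}>t)+\tfrac12\Pr(X_{1,2}>2t)\sim\Fb(t)\sim\Pr(C_1X_1>t),
\]
although $\LA=2$.

\section{Further Results and Proofs}\label{sec:proofs}

Write
\[
M=X_{1,n},\qquad S=X_{2,n},\qquad A=C_1M,\qquad R=n\Ct S,
\]
so that $|\LC-A|\le R$, whatever the signs of the weights. We use two simple counting facts. First,
$(M,S)$ is always one of the pairs $(X_i,X_j)$ with $i\ne j$. Hence, for any random variable $W\ge0$,
\begin{equation}\label{union}
\Pr(WM>x,\ WS>y)\le\sum_{i\ne j}\Pr(WX_i>x,\ WX_j>y);
\end{equation}
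for $x=y$ the left-hand side is $\Pr(WS>y)$. Second, counting the risks that exceed $t$ gives
$0\le\sum_i\Pr(X_i>t)-\Pr(M>t)\le n\Pr(S>t)$. Under \eqref{lambda}, therefore,
\begin{equation}\label{max}
\Pr(S>t)=o(\Fb(t))\quad\Longrightarrow\quad\Pr(M>t)\sim\LA\Fb(t).
\end{equation}

The first lemma is a two-threshold form of the familiar insensitivity argument for sums of risks;
compare Foss and Richards (2010). The cut at $t-v$, and the shift of the threshold by which we later
estimate the last term, are also used by AHK and by Hashorva and Li (2014), who work with the
conditions of Mitra and Resnick (2009).

\begin{lem}\label{L1}
For all $t$ and all $u,v>0$,
\[
\big|\Pr(\LC>t)-\Pr(A>t)\big|\le\Pr(t-u<A\le t+u)+\Pr(R>v)+\Pr(A>t-v,\ R>u).
\]
\end{lem}

\prooflem{L1}
If exactly one of $\LC$ and $A$ exceeds $t$, then $t-R<A\le t+R$. The first event on the right then
occurs if $R\le u$, the second if $R>v$, and the third if $u<R\le v$.\QED

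The second lemma is due to Breiman (1965). We include the usual dominated convergence proof, since we
need the cases $\alpha=0$ and $\ell=0$.

\begin{lem}\label{L2}
Assume \eqref{rv}. Let $W,Y\ge0$ be independent, with $\E\{W^\beta\}<\infty$ for some $\beta>\alpha$
and $\Pr(Y>t)/\Fb(t)\to\ell\in[0,\infty)$. Then
$\Pr(WY>t)/\Fb(t)\to\ell\,\E\{W^\alpha\mathbf 1_{\{W>0\}}\}$.
\end{lem}

\prooflem{L2}
Choose $t_0>0$ such that $\Fb(s)\le2^\beta\Fb(2s)$ for $s\ge t_0$. By iteration and monotonicity,
$\Fb(s)\le(1+(2t/s)^\beta)\Fb(t)$ for all $s,t\ge t_0$. There is also a constant $B$ such that
$\Pr(Y>s)\le B\Fb(\max\{s,t_0\})$ for all $s>0$. Consequently
\[
\Pr(Y>t/w)/\Fb(t)\le B\big(1+(2w)^\beta\big),\qquad w>0,\ t\ge t_0.
\]
The left-hand side tends to $\ell w^\alpha$. Integrate over $w>0$ against the law of $W$ and apply
dominated convergence.\QED

The third lemma carries the Gumbel case. Its conclusion is known under Model B (Hashorva
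\textit{et al.}, 2010), under Model A (AHK), and for any factor with upper endpoint $1$ when $a(\cdot)$ is
regularly varying (D\c{e}bicki \textit{et al.}, 2013, Theorem~1.1). We are not aware of an earlier
version under \eqref{doubling}, or of an earlier use of the argument below.

\begin{lem}\label{L3}
Let $Y>0$ have a survival function $\Hb$ that satisfies \eqref{gumbel} in place of $\Fb$, with
$a(\cdot)$ as in \eqref{aux}. Let $C_1\in(0,1]$ be independent of $Y$ and satisfy \eqref{doubling}.
Then $p(t)=\Pr(C_1Y>t)$ satisfies $p(t+xa(t))/p(t)\to e^{-x}$ for every $x\in\mathbb R$.
\end{lem}

\prooflem{L3}
Condition \eqref{doubling} says that $\Pr((1+C_1)/2>z)\le D\,\Pr(C_1>z)$ for all $z$. Conditioning on
$Y$, we obtain
\begin{equation}\label{half}
\E\Big\{\Hb\Big(\frac{2t}{1+C_1}\Big)\Big\}=\Pr\Big(\frac{1+C_1}{2}\,Y>t\Big)\le Dp(t).
\end{equation}
Fix $x$. We claim that
\begin{equation}\label{claim}
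\frac{\Hb\big((t+xa(t))/c\big)-e^{-x}\Hb(t/c)}{\Hb\big(2t/(1+c)\big)}\to0
\quad\text{uniformly in }c\in(0,1].
\end{equation}
Granting this, multiply by the denominator, put $c=C_1$ and take expectations. By \eqref{half} the
result is $p(t+xa(t))-e^{-x}p(t)=o(p(t))$, as required.

To prove \eqref{claim}, let $t\to\infty$ and $c\in(0,1]$ run through arbitrary sequences. Put
$s=2t/(1+c)$ and $d=s-t=t(1-c)/(1+c)\ge0$. Since $t/c=s+d/c$, the quotient in \eqref{claim} equals
\begin{equation}\label{two}
\frac{\Hb\big(s+(d+xa(t))/c\big)}{\Hb(s)}-e^{-x}\,\frac{\Hb(s+d/c)}{\Hb(s)}.
\end{equation}
Passing to a subsequence, we may assume that $d/a(t)\to y\in[0,\infty]$.

If $y<\infty$, then \eqref{aux} gives $c\to1$ and $a(s)\sim a(t)$. By \eqref{gumbel}, the
expression \eqref{two} tends to $e^{-y-x}-e^{-x}e^{-y}=0$.

If $y=\infty$, then also $d/a(s)\to\infty$. Otherwise $t=s-O(a(s))$ along a subsequence, on which
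\eqref{aux} would give $a(t)\sim a(s)$ and so $d=O(a(t))$. As $c\le1$, both numerators in \eqref{two}
are eventually at most $\Hb(s+d/2)$. This is $o(\Hb(s))$ by \eqref{gumbel} and monotonicity, so
\eqref{two} again tends to $0$.\QED

\prooftheo{T1}
Put $m=\E\{C_1^\alpha\}\in(0,\infty)$ and fix $\ve\in(0,1)$. By Lemma~\ref{L2},
$\Pr(C_1'X_i>t)/\Fb(t)\to m\lambda_i$. Since $A$ has the same law as $\max_iC_1'X_i$, we have
$\Pr(A>t)\ge\Pr(C_1'X_1>t)\sim m\Fb(t)$ and
\[
\Pr(t-\ve t<A\le t+\ve t)\le\sum_{i=1}^n\Pr(t-\ve t<C_1'X_i\le t+\ve t).
\]
Moreover, $\Pr(R>\ve t)=o(\Fb(t))$ by \eqref{union}, \eqref{joint} and \eqref{rv}. Thus
Lemma~\ref{L1} with $u=v=\ve t$ yields
\[
\limsup_{t\to\infty}\Big|\frac{\Pr(\LC>t)}{\Pr(A>t)}-1\Big|
\le\LA\big((1-\ve)^{-\alpha}-(1+\ve)^{-\alpha}\big).
\]
Letting $\ve\downarrow0$ proves the first assertion.

Conditions \eqref{kappa} and \eqref{joint} give $\Pr(X_i>t,X_j>t)=o(\Fb(r_{ij}t))=o(\Fb(t))$, which is
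\eqref{ai}. In turn, \eqref{ai}, \eqref{union} and \eqref{max} give $\Pr(M>t)\sim\LA\Fb(t)$.
Lemma~\ref{L2} with $W=C_1$ and $Y=M$ now completes \eqref{res1}.\QED

\prooftheo{T2}
By \eqref{ai} and \eqref{union}, $\Pr(S>t)=o(\Fb(t))$. Lemma~\ref{L2} with $W=\Ct$, $Y=S$ and $\ell=0$
gives $\Pr(\Ct S>t)=o(\Fb(t))$. This implies \eqref{joint}, so \eqref{res1} holds by
Theorem~\ref{T1}. It also implies $\Pr(C_iX_{i,n}>t)=o(\Fb(t))$ for $i\ge2$, and \eqref{res2}
follows.\QED

\prooftheo{T3}
Put $p(t)=\Pr(A>t)$, $q(t)=\Pr(C_1X_1>t)$ and $K=\max_{i<j}L_{ij}$. Note that $q\le p$ and
$q\le\Fb$. By \eqref{union}, the hypotheses \eqref{mr1} and \eqref{mr2} give
\begin{align}
\Pr\big(C^*M>t,\ C^*S>xa(t)\big)&=o(q(t)),\qquad x>0,\label{h1}\\
\Pr\big(C^*S>Ka(t)\big)&=o(q(t)).\label{h2}
\end{align}
Since $C_1\le C^*$ and $C_1$ is independent of $M$, for every $\delta>0$ we have
\[
\Pr(S>t)\le\Pr(C^*S>\delta t)+\Pr(C_1\le\delta)\Pr(M>t).
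\]
The first term is $o(\Fb(t))$ by \eqref{h2}, because $a(t)=o(t)$. The second is at most
$\Pr(C_1\le\delta)(\LA+o(1))\Fb(t)$. Letting $\delta\downarrow0$ shows that $\Pr(S>t)=o(\Fb(t))$,
so $\Pr(M>t)\sim\LA\Fb(t)$ by \eqref{max}. Since $t/C_1\ge t$, conditioning on $C_1$ gives
\[
p(t)\sim\LA\,\E\{\Fb(t/C_1)\}=\LA\Pr(C_1'X_1>t),
\]
which is the second equivalence in \eqref{res3}. The tail of $M$ also inherits \eqref{gumbel} from
$\Fb$, so Lemma~\ref{L3} with $Y=M$ gives $p(t+xa(t))\sim e^{-x}p(t)$ for every real $x$.

Now fix $\ve>0$ and apply Lemma~\ref{L1} with $u=\ve a(t)$ and $v=nKa(t)$. The first term is
$p(t-u)-p(t+u)\sim(e^\ve-e^{-\ve})p(t)$. The second is $o(p(t))$ by \eqref{h2}. For the third, put
$t'=t-v$. By \eqref{aux}, $t'\to\infty$ and $a(t')\le2a(t)$ for large $t$, so \eqref{h1} gives
\[
\Pr(A>t',\ R>u)\le\Pr\Big(C^*M>t',\ C^*S>\frac{\ve}{2n}\,a(t')\Big)=o(p(t'))=o(p(t)).
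\]
Hence $\limsup_{t\to\infty}|\Pr(\LC>t)/p(t)-1|\le e^\ve-e^{-\ve}$, and letting $\ve\downarrow0$ finishes
the proof.\QED

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Asimit, A.V., Hashorva, E. and Kortschak, D. (2014). Tail asymptotics of randomly weighted large
risks. arXiv:1405.0593. Journal version: Aggregation of randomly weighted large risks,
\textit{IMA J. Manag. Math.} 28(3), doi:10.1093/imaman/dpv020.

Asmussen, S. and Rojas-Nandayapa, L. (2008). Asymptotics of sums of lognormal random variables with
Gaussian copula. \textit{Statist. Probab. Lett.} 78, 2709--2714.

Breiman, L. (1965). On some limit theorems similar to the arc-sin law.
\textit{Theory Probab. Appl.} 10, 323--331.

Davis, R. and Resnick, S.I. (1988). Extremes of moving averages of random variables from the domain of
attraction of the double exponential distribution. \textit{Stochastic Process. Appl.} 30, 41--68.

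D\c{e}bicki, K., Farkas, J. and Hashorva, E. (2013). Random scaling of Gumbel risks. arXiv:1312.7132.

Embrechts, P., Kl\"uppelberg, C. and Mikosch, T. (1997). \textit{Modelling Extremal Events for
Insurance and Finance}. Springer, Berlin.

Foss, S. and Richards, A. (2010). On sums of conditionally independent subexponential random
variables. \textit{Math. Oper. Res.} 35, 102--119.

Hashorva, E. and Li, J. (2014). Tail behaviour of weighted sums of order statistics of dependent
risks. arXiv:1408.1296.

Hashorva, E., Pakes, A.G. and Tang, Q. (2010). Asymptotics of random contractions.
\textit{Insurance Math. Econom.} 47, 405--414.

Ladoucette, S.A. and Teugels, J.L. (2006). Reinsurance of large claims.
\textit{J. Comput. Appl. Math.} 186, 163--190.

Mitra, A. and Resnick, S.I. (2009). Aggregation of rapidly varying risks and asymptotic independence.
\textit{Adv. in Appl. Probab.} 41, 797--828.

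Resnick, S.I. (1987). \textit{Extreme Values, Regular Variation, and Point Processes}. Springer, New York.

\endgroup

\end{document}
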